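# A Short Proof of the Error Bound for the Minibatch Barker Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error bound for the minibatch Metropolis-Hastings test of Seita, Pan, Chen and Canny. The original argument rests on a Berry–Esseen theorem for Student's statistic. Ours uses one comparison of Gaussian densities and one Taylor expansion. It allows any correction variable, treats the sample variance as random, and improves the stated bound by a factor of $6\sqrt b$ for batches of size $b$. The bound can also be read with standardized moments. We prove that version by a separate, self-contained induction, with the original leading constant.

## 1 INTRODUCTION

A Metropolis-Hastings (M-H) test for a Bayesian posterior ordinarily reads the whole dataset before accepting one proposal. Korattikara et al. (2014) and Bardenet et al. (2014) lower this cost by testing sequentially on subsets. Bardenet et al. (2017, Section 6.3) instead let the subsampling noise stand in for the logistic noise in the test of Barker (1965), at the price of a fixed error. Seita et al. (2017) reduce that error with an additive correction variable. Their main theoretical result bounds the difference between the minibatch and full-data acceptance probabilities.

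Their proof first approximates the minibatch estimate by a Gaussian, using an inequality for Student's statistic quoted from Novak (2005). Nearly all of the difficulty lies in this step. Bentkus and Götze (1996) obtained the optimal rate for Student's statistic by Fourier analysis, and explicit constants take further work (Shao, 2005; Pinelis, 2011). Later treatments of noisy Barker rules also start from exact or approximate normality (Heikkilä et al., 2019; Mauri and Zanella, 2024).

Here we show that the stated bound needs no normal approximation. The test adds Gaussian noise of its own. This makes the acceptance probability nearly a smooth function of an unbiased estimate, so the error is controlled by the variance of that estimate. Our contributions are:

- A proof of the stated bound in a few lines, from second moments alone and with a better rate (Theorem 1).
- A direct proof of the bound with standardized moments, which cites no form of the Berry–Esseen theorem (Theorem 2).

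The two proofs are independent. A reader who wants only the bound as Seita et al. state it can stop after Section 3.2.

## 2 PRELIMINARIES

Fix a current state $\theta$ and a candidate $\theta'$, and let $\Delta$ be the logarithm of the M-H ratio on the full dataset $x_1,\dots,x_N$. Barker's test accepts with probability $S(\Delta)$, where $S(y)=(1+e^{-y})^{-1}$. We write $\Phi$ and $\phi$ for the standard normal CDF and density.

### 2.1 NOTATION

Draw $x_1^*,\dots,x_b^*$ from the dataset with replacement. As in Seita et al. (2017), set

$$\Lambda_i=N\log\frac{p(x_i^*\mid\theta')}{p(x_i^*\mid\theta)},\qquad X_i=\Lambda_i-\mathbb E\Lambda_i .$$

The $X_i$ are i.i.d. copies of a mean-zero variable $X$. Let $\bar X$ be their average and let $\tau^2=\mathbb EX^2$. The minibatch estimate, its variance and its sample variance are

$$\Delta^*=\Delta+\bar X,\qquad \sigma^2=\frac{\tau^2}{b},\qquad s^2=\frac1{b^2}\sum_{i=1}^b(X_i-\bar X)^2 .$$

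Note that $\mathbb Es^2\le\sigma^2$. When $s^2<1$, the test forms

$$\Gamma=\Delta^*+X_{\rm nc}+X_{\rm corr},\qquad X_{\rm nc}=\sqrt{1-s^2}\,Z,$$

and accepts if $\Gamma>0$. Here $Z$ is standard normal, and $Z$, the correction variable $X_{\rm corr}$ and the batch are independent.

When $s^2\ge1$, the algorithm draws more data. We allow $\Gamma$ to be *arbitrary* on this event, so our bounds hold whatever is done there.

### 2.2 THE CORRECTION DISTRIBUTION

The correction enters only through

$$G(y)=\Pr(Z+X_{\rm corr}<y)=\mathbb E\,\Phi(y-X_{\rm corr}).$$

Whatever the law of $X_{\rm corr}$, we have $|G'|\le\phi(0)<0.4$ and $|G''|\le\phi(1)<1/4$.

The original analysis takes $G=S$. This is an idealization: the logistic characteristic function $\pi t/\sinh(\pi t)$ is not bounded by $e^{-t^2/2}$, so no correction is exact. We therefore state our bounds in terms of $G$, for an arbitrary correction. Replacing $G$ by $S$ costs at most

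$$\delta=\sup_y|G(y)-S(y)|,$$

which is the error that Seita et al. minimize numerically.

### 2.3 THE EARLIER BOUND

Corollaries 1 and 2 of Seita et al. (2017) together assert, for a fixed batch size $b$ and with $G=S$, that

$$\sup_y\big|\Pr(\Gamma<y)-G(y-\Delta)\big|\;\le\;\epsilon(b):=\frac{6.4\,\mathbb E|X|^3+2\,\mathbb E|X|}{\sqrt b}. \tag{1}$$

This is the result we prove.

Their intermediate claim, that the CDF of $\Delta^*$ is itself within $\epsilon(b)$ of a Gaussian CDF, is false with $X$ as defined. If $X=\pm c$ with equal probability, then $\Delta^*$ has an atom of mass at least $2^{-b}$, while $\epsilon(b)\to0$ as $c\to0$. Their argument also handles the random quantity $s$ as a constant. We use neither step.

## 3 ANALYSIS

We compare the two sides of (1) in two steps. Section 3.1 removes $s^2$, and Section 3.2 replaces $\Delta^*$ by $\Delta$.

### 3.1 REMOVING THE SAMPLE VARIANCE

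**Lemma 1.** *For every $y$,*
$$\big|\Pr(\Gamma<y\mid\text{batch})-G(y-\Delta^*)\big|\le s^2 .$$

*Proof.* This is trivial if $s^2\ge1$. Otherwise put $a=\sqrt{1-s^2}$. Since $\phi(x)\ge\phi(x/a)$, the density of $Z$ is at least $a$ times the density of $aZ$. Replacing $X_{\rm nc}=aZ$ by $Z$ therefore changes the probability of any event by at most $1-a\le s^2$. ∎

### 3.2 REMOVING THE MINIBATCH NOISE

The second step is the familiar Taylor argument of Lindeberg (1922), stopped at second order.

**Theorem 1.** *For every $b\ge1$ and every correction variable,*
$$\sup_y\big|\Pr(\Gamma<y)-G(y-\Delta)\big|\;\le\;\frac98\cdot\frac{\mathbb EX^2}{b}\;\le\;\frac{\epsilon(b)}{6\sqrt b}.$$
*In particular, (1) holds.*

*Proof.* By Lemma 1,
$$\big|\Pr(\Gamma<y)-\mathbb E\,G(y-\Delta^*)\big|\le\mathbb Es^2\le\sigma^2 .$$
Expand $G$ about $y-\Delta$. The linear term has mean zero and $|G''|\le1/4$, so
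$$\big|\mathbb E\,G(y-\Delta^*)-G(y-\Delta)\big|\le\sigma^2/8 .$$
Adding these gives the first inequality. The second follows from $7x^2\le6.4|x|^3+2|x|$, which holds by the AM-GM inequality. ∎

The proof used only that $\Delta^*$ is unbiased and that $\operatorname{Var}\Delta^*$ and $\mathbb Es^2$ are at most $\sigma^2$. It therefore also covers sampling without replacement, and the variant of the test that uses $\sigma^2$ in place of $s^2$.

### 3.3 CONSEQUENCES FOR THE CHAIN

Taking $y\downarrow0$ in Theorem 1 gives
$$|\Pr(\text{accept})-S(\Delta)|\le\tfrac98\sigma^2+\delta. \tag{2}$$
The argument of Korattikara et al. (2014, Theorem 1) carries this over to the stationary distribution. Write $d_v$ for total variation distance, $\mathcal T_0$ for the exact Barker kernel and $\mathcal S_0$ for the posterior.

**Corollary 1.** *Suppose that the right side of (2) is at most $\bar\epsilon$ for all $\theta,\theta'$. Suppose also that, for some $\eta<1$, we have $d_v(P\mathcal T_0,\mathcal S_0)\le\eta\,d_v(P,\mathcal S_0)$ for all distributions $P$. Then every stationary distribution $\mathcal S$ of the minibatch chain satisfies*
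$$d_v(\mathcal S,\mathcal S_0)\le\frac{\bar\epsilon}{1-\eta}.$$

*Proof.* See Appendix A.1. ∎

The implemented algorithm also enlarges the batch when its estimate of $\epsilon$ is too large. The original analysis does not treat data-dependent batch sizes, but Lemma 1 gives a bound for any such rule.

**Corollary 2.** *Let the test be run on the first $B$ draws, where $B\ge m$ is finite and depends on the draws in any way. Then*
$$\sup_y\big|\Pr(\Gamma<y)-G(y-\Delta)\big|\le\frac{0.8\,\tau}{\sqrt m}+\frac{2\tau^2}{m}.$$
*The right side is at most $\epsilon(m)$ whenever $\tau\ge0.16$.*

*Proof.* See Appendix A.2. ∎

## 4 STANDARDIZED MOMENTS

Student's statistic is scale invariant, so it is natural to read (1) with the moments of $X/\tau$ in place of those of $X$. For $\tau\le1$ this reading follows from Theorem 1. For large $\tau$ it says more, since it stays informative when $\sigma^2$ is of order one. In that range it is a central limit theorem, and a longer proof is needed.

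Assume $0<\sigma\le1$, the regime for which the test is designed. Put
$$L=\frac{\mathbb E|X/\tau|^3}{\sqrt b},\qquad \kappa=\mathbb E(s^2-1)_+ .$$

We use the method of Stein (1972) with the smoothing and induction of Bolthausen (1984); Vershynin (2026) gives a recent exposition. Two adaptations let us handle the sample variance and keep the constant $6.4$. We measure error by an oscillation, and we induct by freezing samples rather than deleting them.

### 4.1 A MEASURE OF NON-NORMALITY

Write $\operatorname{osc}h=\sup h-\inf h$. For a mean-zero variable $T$ with finite variance, define
$$M(z)=\mathbb E[T(T-z)_+],\qquad e(z)=\Pr(T>z)-M(z),\qquad \omega(T)=\operatorname{osc}e .$$
When $T$ has unit variance, $M$ is the tail function of its zero-bias distribution (Goldstein and Reinert, 1997).

For $\lambda>0$, let
$$f_z(x)=\frac1\lambda\int_z^{z+\lambda}(x-u)_+\,du .$$
This function is convex, and $f_z'$ is $1/\lambda$-Lipschitz with values in $[0,1]$. The average of $e$ over $[z,z+\lambda]$ is
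$$\bar e(z)=\mathbb E[f_z'(T)-Tf_z(T)].$$

**Lemma 2.** *If $\mathbb E|T|\le2\mu$, then for all $z,x,t$:*

*(a)* $\;|\Pr(T\le z)-\Phi(z)|\le\omega(T)$;

*(b)* $\;\omega(T)\le\operatorname{osc}\bar e+\mu\lambda$;

*(c)* $\;|\mathbb Ef_z'(T+x+t)-\mathbb Ef_z'(T+x)|\le\mu|t|+\omega(T)\min(1,|t|/\lambda)$.

*Proof.* See Appendix A.3. ∎

### 4.2 FREEZING SAMPLES

Let $Y_i=X_i/b$ and
$$v(y_1,\dots,y_b)=\min_c\sum_i(y_i-c)^2=\sum_i y_i^2-\frac1b\Big(\sum_i y_i\Big)^2,$$
so that $s^2=v(Y_1,\dots,Y_b)$.

**Lemma 3.** *Suppose $L\le1/5$. For $0\le k\le b$ and real constants $y_{k+1},\dots,y_b$, set*
$$r=\big(1-v(Y_1,\dots,Y_k,y_{k+1},\dots,y_b)\big)_+,\qquad T=\sum_{i\le k}Y_i+\sqrt r\,Z,\qquad \ell=\sum_{j>k}|y_j| .$$
*Then $\omega(T)\le6.4L+2\kappa+1.4\ell$.*

*Proof.* See Appendix A.4. ∎

**Theorem 2.** *If $0<\sigma\le1$, then for every correction variable,*
$$\sup_y\big|\Pr(\Gamma<y)-G(y-\Delta)\big|\le\frac{6.4\,\mathbb E|X/\tau|^3}{\sqrt b}+2\,\mathbb E\big[s^2\mathbf 1\{s^2\ge1\}\big].$$

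*Proof.* The bound is trivial if $L>1/5$. Otherwise take $k=b$ in Lemma 3. By Lemma 2(a), the CDF of $T$ is within $6.4L+2\kappa$ of $\Phi$. Averaging over $X_{\rm corr}$, the CDF of $T+X_{\rm corr}$ is within the same distance of $G$. Finally, $\Gamma=\Delta+T+X_{\rm corr}$ unless $s^2\ge1$, and
$$2\kappa+\Pr(s^2\ge1)\le2\,\mathbb E[s^2\mathbf 1\{s^2\ge1\}].\qquad ∎$$

The original fixed-size analysis presupposes $s^2<1$ in order to generate $X_{\rm nc}$. In that case the last term of Theorem 2 vanishes, and we obtain the standardized form of (1) without its first-moment term. Otherwise some extra term is unavoidable, because the decision on $\{s^2\ge1\}$ has been left free.

## 5 CONCLUSIONS AND DISCUSSIONS

The error bound of Seita et al., as stated, follows from unbiasedness and from the Gaussian noise already present in the test. The reason is that $\epsilon(b)<1$ forces $\sigma^2<1/(7\sqrt b)$. Whenever the bound is informative, the added noise dominates the sampling noise. The standardized version does require a normal approximation, but it can be proved directly for the quantity the test uses, without passing through Student's statistic.

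One question is settled neither here nor in the original paper. When $\tau^2$ is much larger than the initial batch size, the algorithm typically stops at a random size with $s^2$ just below one. Corollary 2 is then uninformative, and Theorem 2 concerns fixed sizes. A standardized bound for this stopped test would be a useful next step.

# Appendix

## A PROOFS OF LEMMAS AND COROLLARIES

### A.1 PROOF OF COROLLARY 1

Let $\mathcal T$ be the minibatch kernel. Run $\mathcal T$ and $\mathcal T_0$ from the same state with the same proposal. By (2), their decisions can be coupled to differ with probability at most $\bar\epsilon$. Hence
$$d_v(\mathcal S,\mathcal S_0)\le d_v(\mathcal S\mathcal T,\mathcal S\mathcal T_0)+d_v(\mathcal S\mathcal T_0,\mathcal S_0)\le\bar\epsilon+\eta\,d_v(\mathcal S,\mathcal S_0).\qquad ∎$$

### A.2 PROOF OF COROLLARY 2

Let subscripts denote the batch size. Condition on the draws and apply Lemma 1. Since $|G'|\le0.4$, the error is at most $\mathbb Es_B^2+0.4\,\mathbb E|\bar X_B|$.

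For the first term, $s_B^2\le\sum_{i\ge1}X_i^2/\max(i,m)^2$, which has mean at most $2\tau^2/m$. For the second, the sample means form a reversed martingale, so Doob's $L^2$ inequality gives
$$\mathbb E\sup_{k\ge m}\bar X_k^2\le4\,\mathbb E\bar X_m^2=4\tau^2/m.$$
Thus $\mathbb E|\bar X_B|\le2\tau/\sqrt m$, which proves the bound. If $\tau\ge0.16$, then $0.8\tau+2\tau^2\le7\tau^2\le\sqrt m\,\epsilon(m)$. ∎

### A.3 PROOF OF LEMMA 2

**(a)** Fix $z$ and take Stein's function
$$g(x)=\frac{\Phi(\min(x,z))\,\Phi(-\max(x,z))}{\phi(x)}.$$
It vanishes at $\pm\infty$ and satisfies
$$g'(x)-xg(x)=\Phi(-z)-\mathbf 1\{x>z\}, \tag{3}$$
where $g'(z)$ means the left derivative.

The function $xg(x)$ increases continuously from $-\Phi(-z)$ to $\Phi(z)$. This is standard (Chen et al., 2011, Lemma 2.3) and can be checked as follows. Let $\chi(x)=x\Phi(-x)/\phi(x)$. Then $xg(x)$ equals $\Phi(z)\chi(x)$ for $x\ge z$ and $-\Phi(-z)\chi(-x)$ for $x\le z$. For $x\le0$, the function $\chi(x)=-|x|\Phi(|x|)/\phi(x)$ is increasing. For $x>0$, it equals $\int_0^\infty e^{-t-t^2/(2x^2)}dt$, which increases to $1$.

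So $xg(x)+\Phi(-z)$ is the CDF of a probability measure $\nu$, and integrating (3) gives
$$g(x)=\int(x-u)_+\,\nu(du)-(x-z)_+ .$$
Evaluate (3) at $T$ and take expectations:
$$\Pr(T\le z)-\Phi(z)=\mathbb E[g'(T)-Tg(T)]=\int e\,d\nu-e(z).$$
The right side is at most $\operatorname{osc}e$ in absolute value.

**(b)** We use Stein's concentration argument (Ho and Chen, 1978). For $t\ge0$, the difference $(T-z)_+-(T-z-t)_+$ lies in $[0,t]$. Since $\mathbb ET_+=\mathbb ET_-\le\mu$, the function $M$ is $\mu$-Lipschitz. Hence $e(z+t)\le e(z)+\mu t$ for $t\ge0$, and averaging gives
$$\bar e(z)-\mu\lambda/2\le e(z)\le\bar e(z-\lambda)+\mu\lambda/2 .$$
This proves (b).

**(c)** The quantity $\mathbb Ef_z'(T+x)$ is the average of $M+e$ over $[z-x,\,z-x+\lambda]$. Shifting this window by $t$ changes the average of $M$ by at most $\mu|t|$. The shift replaces a fraction $\min(1,|t|/\lambda)$ of the window, so it changes the average of $e$ by at most that fraction of $\omega(T)$. ∎

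### A.4 PROOF OF LEMMA 3

Since $\sigma\le1$ and $\mathbb E|X/\tau|^3\ge1$, we have
$$b\,\mathbb E|Y_1|^3\le L,\qquad \mathbb EY_1^2\le1/b\le L^2 .$$
Set
$$A=6.4L+2\kappa,\qquad \lambda=4L,\qquad \mu=\tfrac12+\tfrac14(L^2+\kappa).$$
We abbreviate $v(Y_1,\dots,Y_k,y_{k+1},\dots,y_b)$ to $v$.

**The variance mismatch.** Let $V=\sum_{i\le k}Y_i^2$ and
$$D=1-r-V=\min(v,1)-V .$$
Since $v\le V+\ell^2$, we have $D\le\min(\ell^2,1)\le\ell$.

For a lower bound, let $v_k=\min_c\sum_{i\le k}(Y_i-c)^2$. Both $v$ and $s^2$ are at least $v_k$, so
$$-D\le(V-v_k)+(s^2-1)_+.$$
The right side is nonnegative and has mean at most $\mathbb EY_1^2+\kappa$. Therefore
$$\mathbb E|D|\le\ell+L^2+\kappa,\qquad \mathbb ET^2=1-\mathbb ED\le1+L^2+\kappa. \tag{4}$$
In particular $\mathbb E|T|\le(1+\mathbb ET^2)/2\le2\mu$. So Lemma 2 applies with this $\mu$, for every $k$ and every choice of constants.

**The decomposition.** We induct on $k$. Write $f=f_z$. For $k\ge1$, put
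$$Y=Y_k,\qquad U=\sum_{i<k}Y_i,\qquad R=T-Y=U+\sqrt r\,Z .$$
Let $v_0$ be the value of $v$ when $Y$ is replaced by $0$. Then
$$v-v_0=\Big(1-\frac1b\Big)Y^2-\frac{2Y}{b}\Big(U+\sum_{j>k}y_j\Big).$$
Define $r_0=(1-v_0)_+$ and $r_1=\big(1-v+(1-\frac1b)Y^2\big)_+$. They satisfy
$$r\le r_1\le r+Y^2,\qquad |r_1-r_0|\le\frac{2|Y|(|U|+\ell)}{b}. \tag{5}$$

Let $T_j=U+\sqrt{r_j}\,Z$ for $j=0,1$. Since $T_0$ is independent of $Y$, we have $\mathbb E[Yf(T_0)]=0$. Gaussian integration by parts gives $\mathbb E[\sqrt r\,Zf(T)]=\mathbb E[rf'(T)]$. By symmetry in $Y_1,\dots,Y_k$, it follows that $\bar e=I_1+I_2+I_3$, where
$$\begin{aligned}
I_1(z)&=\mathbb E[Df'(T)],\\
I_2(z)&=k\,\mathbb E\big[Y\big(f(T_0)-f(T_1)\big)\big],\\
I_3(z)&=k\,\mathbb E\big[Y\big(f(T_1)-f(T)+Yf'(T)\big)\big].
\end{aligned}$$
For $k=0$ we have simply $\bar e=I_1$, so the estimates below also cover the base case.

Each term is bounded by the same observation: if $0\le H_z\le H$ for all $z$, then $z\mapsto\mathbb E[\xi H_z]$ has oscillation at most $\mathbb E[|\xi|H]$.

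**First term.** Since $0\le f'\le1$, (4) gives
$$\operatorname{osc}I_1\le\ell+L^2+\kappa .$$

**Second term.** By Jensen's inequality and Taylor's formula, raising the variance of a Gaussian by $t$ raises the mean of $f$ by an amount in $[0,t/(2\lambda)]$. Apply this conditionally on $Y_1,\dots,Y_k$. With (5) and $\mathbb E|U|\le1$, we get
$$\operatorname{osc}I_2\le\frac{k\,\mathbb E\big[|Y|\,|r_1-r_0|\big]}{2\lambda}\le\frac{L^2(1+\ell)}{\lambda}=\frac{L(1+\ell)}4 .$$

**Third term.** Condition on $Y=y$, and set
$$F(x)=\mathbb E[f(R+x)\mid Y=y],\qquad H_z(y)=\mathbb E[f(T_1)\mid Y=y]-F(y)+yF'(y),$$
so that $I_3(z)=k\,\mathbb E[YH_z(Y)]$.

Let $Z'$ be a new independent standard normal. By (5) and the monotonicity in the variance just noted, $\mathbb E[f(T_1)\mid Y=y]$ lies between $F(0)$ and $\mathbb EF(yZ')$. Since $F$ is convex,
$$0\le H_z(y)\le\mathbb E\int_0^{y(Z'-1)}\big(F'(y+t)-F'(y)\big)\,dt .$$

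Given $Y=y$, the variable $R$ has the form in the lemma, with $k-1$ random entries and with $\ell+|y|$ in place of $\ell$. The induction hypothesis and Lemma 2(c) give
$$|F'(y+t)-F'(y)|\le\Big(\mu+\frac{A+1.4\ell}{\lambda}\Big)|t|+1.4|y| .$$
Now $\mathbb E(Z'-1)^2=2$ and $\mathbb E|Z'-1|=2\phi(1)+2\Phi(1)-1<1.2$. Hence
$$H_z(y)\le\Big(\mu+\frac{A+1.4\ell}{\lambda}+1.68\Big)y^2 .$$
Since $k\,\mathbb E|Y|^3\le L=\lambda/4$, we conclude that
$$\operatorname{osc}I_3\le(\mu+1.68)L+\frac{A+1.4\ell}{4}.$$

**Conclusion.** Adding the three bounds and applying Lemma 2(b),
$$\omega(T)\le\big(5\mu L+1.93L+L^2+\kappa\big)+\frac A4+\Big(1.35+\frac L4\Big)\ell .$$
Because $L\le1/5$, the coefficient of $\ell$ is at most $1.4$, and the first bracket is at most
$$4.43L+\tfrac54(L^2+\kappa)\le4.68L+\tfrac54\kappa\le\tfrac34A .$$
Thus $\omega(T)\le A+1.4\ell$, which completes the induction. ∎
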